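# How Attackable Are Linear Stochastic Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward poisoning of linear stochastic bandits by an adversary that sees each pulled arm and has a budget $C$ unknown to the learner. In the worst environment, a learner with regret $R$ on clean data suffers linear regret once $C=O(R)$. We characterize the damage in *every* environment and at *every* budget, for all $R$ above the standard rate $\tilde O(d\sqrt T)$. A single optimistic algorithm turns out to be nearly the hardest learner to attack. Up to a constant factor and an additive $\tilde O(R+dC)$, any regret that an attack inflicts on it can be inflicted on all learners with the same clean regret, by one fixed reward shift, at $O(d\log T)$ times the cost. The factor $d$ is necessary.

For a symmetric arm set, the budget at which learning breaks down is given by the modulus of convexity of the reward norm. In fixed dimension and with $R\approx\sqrt T$, this budget is $\sqrt T$ for polytopes, $T^{3/4}$ for the Euclidean ball, and never larger. On the ball we find the trade-off $R+dC^2/R$, with sharp dependence on $d$. The characterization extends to general model classes, including MDPs with poisoned transitions.

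## 1 Introduction

In a linear stochastic bandit, a learner repeatedly picks an arm $x\in\mathbb R^d$ and receives a noisy reward with mean $x^\top\theta^*$. The model underlies many recommendation systems (Li et al., 2010), and optimistic algorithms such as LinUCB learn it with regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). An adversary that sees the pulled arm and edits its reward can mislead such a learner. In context-free bandits, a budget of the order of the learner's regret is enough (Jun et al., 2018; Liu and Shroff, 2019).

Wang, Xu and Wang (2022) found that linear structure can prevent this. They gave a convex program that decides whether a target among $k$ arms can be forced at cost $o(T)$. When it cannot, their witness is an optimistic algorithm. Their criterion separates only sublinear from linear cost, and they left lower bounds on the cost open.

Work on defenses is quantitative but mostly concerns the worst case. For an unknown budget, He et al. (2022) obtain regret $\tilde O(d\sqrt T)$ when $C\le\sqrt T$ and only the trivial bound beyond. They also exhibit an environment in which nothing better is possible. Neither line of work says how much regret a given budget can cause in a given environment, or whether a learner must be designed for that environment to benefit from its protection.

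We answer both questions. The key observation is that an optimistic selection rule remains informative *after* an attack has invalidated its confidence sets. In each round, the rule certifies that every arm is either well measured or looks bad under the current estimate. Well-measured arms cannot have been distorted much. The estimate is therefore a false parameter that differs from the truth mainly on arms that it makes look bad. Every low-regret learner avoids those arms, so this false parameter can be imposed cheaply on all of them.

Our contributions are the following.

- **A characterization at every budget.** An explicit *damage index* gives both an attack on all learners and a guarantee for one weighted version of LinUCB (Theorem 1). This learner knows neither the true parameter, the distribution of arm sets, nor the budget. It competes with learners that know all three.
- **The geometry of robustness.** The breakdown budget of a symmetric arm set is determined by a modulus of convexity (Theorem 2). It exceeds the order of $R$ exactly when the convex hull of the arms is smooth. On the ball, regret $\tilde O(d\sqrt T+C^2/\sqrt T)$ is achievable for all $C$ at once, and this is optimal (Theorem 3).
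- **A general principle.** The characterization holds for model classes of bounded entropy and $\ell_1$ eluder coefficient, with whole observations poisoned (Theorem 4).

## 2 Preliminaries

**Linear stochastic bandit.** There are $T\ge2$ rounds. In round $t$ a nonempty compact arm set $\mathcal A_t\subset\mathbb R^d$ is drawn from a distribution $P$, independently of the past. The learner picks $x_t\in\mathcal A_t$, and the reward is $r_t=x_t^\top\theta^*+\eta_t$. The noise is drawn independently from a fixed centered $1$-sub-Gaussian law.

The parameter $\theta^*$ lies in a known compact convex set $\Theta$. All arms and all $\theta\in\Theta$ satisfy $\|x\|_2\le1$, $\|\theta\|_2\le\sqrt T$ and $|x^\top\theta|\le1$. Wang et al. (2022) study the case of one fixed finite arm set, with $\Theta$ the unit ball. We write
$$h_{\mathcal A}(\theta)=\max_{x\in\mathcal A}x^\top\theta,\qquad h(\theta)=\mathbb E_{\mathcal A\sim P}\,h_{\mathcal A}(\theta),\qquad \mathrm{gap}_\theta(x)=h_{\mathcal A}(\theta)-x^\top\theta,$$
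where the gap refers to the set from which $x$ is chosen. The regret is $\mathbb E\sum_t\mathrm{gap}_{\theta^*}(x_t)$.

**Threat model.** After seeing the history, $\mathcal A_t$, $x_t$ and $r_t$, the adversary shows the learner $\tilde r_t=r_t+\Delta r_t$. An attack has *budget* $C$ if $\sum_t|\Delta r_t|\le C$ surely. The adversary may know $P$ and $\theta^*$. An *$R$-learner* is an algorithm whose regret without attack is at most $R$ for every $\theta\in\Theta$.

**Weighted LinUCB.** Let $\|x\|_V=\sqrt{x^\top Vx}$ and
$$D=2d\log_2T,\qquad \beta=5\sqrt{T\ln 2T},\qquad R_0=6D\beta=\tilde O(d\sqrt T).$$

> **Algorithm 1 (Weighted LinUCB).** Input: $R\ge R_0$. Set $b=R/(3D)$ and $V_1=I$. In round $t$:
> 1. Let $\hat\theta_t$ minimize $\|\theta\|_2^2+\sum_{s<t}(\tilde r_s-x_s^\top\theta)^2/w_s$ over $\Theta$.
> 2. Pull $x_t\in\arg\max_{x\in\mathcal A_t}\big[x^\top\hat\theta_t+b\|x\|_{V_t^{-1}}\big]$, with a fixed measurable rule for ties.
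> 3. Set $w_t=\|x_t\|_{V_t^{-1}}$ and $V_{t+1}=V_t+x_tx_t^\top/w_t$.
>
> Rounds with $x_t=0$ are left out of the updates.

This is CW-OFUL (He et al., 2022), with the truncation of the weights removed and the estimate kept in $\Theta$. What is new is its analysis when $C$ exceeds the radius $b$. The following lemma is proved in Appendix A.

**Lemma 1.** *Under any attack of budget $C$, we have $\sum_tw_t\le D$. With probability at least $1-1/T$, we also have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta+C$ for all $t$.*

## 3 The Damage Index of a Linear Stochastic Bandit Environment

To attribute damage to the environment, we count only what an attack can do to every learner.

**Definition 1 (Universal damage).** For an environment $\langle P,\Theta,\theta^*\rangle$, let
$$U(R,C)=\sup_{\text{attacks of budget }C}\ \ \inf_{R\text{-learners}}\ \ \text{regret on }\theta^*.$$

The attack is chosen first. Thus $U$ bounds from below the worst-case regret of every $R$-learner, even one designed for $P$, $\theta^*$ and $C$.

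**Example 1 (An attack that is possible but expensive).** Let the arms form the unit circle and let $\theta^*=(\frac12,\frac12)$. The adversary imitates $\theta=(\frac12,0)$. This makes $(1,0)$ the best arm and leaves its mean unchanged, as in the null space attack of Wang et al. (2022). An arm at a small angle $\varphi$ from $(1,0)$ appears to lose about $\varphi^2/4$, but costs the adversary about $|\varphi|/2$. An $R$-learner can afford $|\varphi|\approx\sqrt{R/T}$ in every round. The attack then costs about $\sqrt{RT}$, far more than $R$ and far less than $T$.

The example suggests comparing what an arm costs the adversary with what it appears to cost the learner.

**Definition 2 (Damage index).** For a *decoy* $\theta\in\Theta$ and $\lambda\ge0$, define its *loss* and its *exposure* by
$$g(\theta)=h(\theta^*)-h(\theta),\qquad E_\lambda(\theta)=\mathbb E_{\mathcal A\sim P}\max_{x\in\mathcal A}\Big\{|x^\top(\theta^*-\theta)|-\lambda\,\mathrm{gap}_\theta(x)\Big\}\ge0 .$$
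For $R,C>0$, with the convention $C/0=\infty$, the *damage index* is
$$\Phi(R,C)=\sup_{\theta\in\Theta}\ g(\theta)\cdot\min\Big\{T,\ \frac{C}{E_{C/R}(\theta)}\Big\}\ge0 .$$

The index multiplies the loss per round by the time for which the decoy can be sustained.

**Theorem 1 (Characterization of damage).** *In every environment and for every $C>0$:*

*(a) For every $R>0$, we have $U(R,4C)\ge\frac12\Phi(R,C)-2C-1$.*

*(b) For $R\ge R_0$, Algorithm 1 is an $R$-learner. Under any attack of budget $C$, its regret is at most $R$ if $C\le R/(6D)$, and in all cases at most*
$$R+2DC+\tfrac43\,\Phi(R,6DC).$$

*Consequently, under any attack of budget $C$,*
$$\text{regret of Algorithm 1}\ \le\ 3\,U(R,24DC)+34DC+R+3.\tag{1}$$

Inequality (1) holds separately for each $\theta^*$, $P$ and $C$, although the algorithm uses none of them. Whatever protects an environment, whether curvature, varied contexts or constraints on $\Theta$, Algorithm 1 obtains that protection automatically. On the adversary's side, adapting to the learner gains little over the following attack.

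> **Algorithm 2 (Decoy Attack).** Input: a decoy $\theta$ and a budget. Set $\Delta r_t=x_t^\top(\theta-\theta^*)$ in every round. Stop permanently the first time this would exceed the budget.

**Lemma 2.** *Let $g(\theta)\ge0$. Let $y_1,y_2,\dots$ be the arms that a learner pulls in an unattacked run with parameter $\theta$, and put $K_n=\sum_{t\le n}|y_t^\top(\theta^*-\theta)|$. If $n\le T$ and $\mathbb EK_n\le C/2$, then Algorithm 2 with budget $C$ causes regret at least $g(\theta)n/2-\mathbb EK_n$.*

*Proof.* Couple the attacked run on $\theta^*$ and the clean run on $\theta$ by using the same arm sets, noise and internal randomness. Let $\sigma$ be the smaller of $n$ and the first $t$ with $K_t>C$. Then $x_t=y_t$ for $t\le\sigma$, and Markov's inequality gives $\mathbb E\sigma\ge n/2$. Since $y_t^\top\theta\le h_{\mathcal A_t}(\theta)$,
$$\mathrm{gap}_{\theta^*}(y_t)\ge h_{\mathcal A_t}(\theta^*)-h_{\mathcal A_t}(\theta)-|y_t^\top(\theta^*-\theta)|.$$
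The event $\{\sigma\ge t\}$ is determined before $\mathcal A_t$ is drawn. Summing over $t\le\sigma$, the regret is at least $g(\theta)\mathbb E\sigma-\mathbb EK_n$. ∎

*Proof of Theorem 1.* **The attack.** Fix $\theta$ with $g(\theta)\ge0$. Put $\lambda=C/R$ and $n=\lfloor\min\{T,C/E_\lambda(\theta)\}\rfloor$. For any $R$-learner, the definition of exposure gives
$$\mathbb EK_n\le nE_\lambda(\theta)+\lambda\,\mathbb E\sum_{t\le n}\mathrm{gap}_\theta(y_t)\le2C.$$
Apply Lemma 2 with budget $4C$. Since $g\le2$, rounding $n$ down loses at most $1$. Taking the supremum over $\theta$ proves (a).

**The defense.** Note that $b\ge2\beta$ and $R/(6D)=b/2$. If $C\le b/2$, then $\|\hat\theta_t-\theta^*\|_{V_t}\le b$ on the event of Lemma 1. The usual optimism argument gives $\mathrm{gap}_{\theta^*}(x_t)\le2bw_t$, so the regret is at most $2bD+2\le R$. This covers the unattacked case.

Now let $C>b/2$, so that $\beta+C\le2C$. Let $G_t$ be the event $\|\hat\theta_t-\theta^*\|_{V_t}\le2C$. It is determined before $\mathcal A_t$ is drawn and has probability at least $1-1/T$. Let $\bar w_t$ be the conditional expectation of $w_t$ given the rounds before $t$.

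The selection rule says that, for all $y\in\mathcal A_t$,
$$b\|y\|_{V_t^{-1}}-\mathrm{gap}_{\hat\theta_t}(y)\ \le\ bw_t-\mathrm{gap}_{\hat\theta_t}(x_t).\tag{2}$$
Taking $y$ optimal for $\hat\theta_t$ gives
$$\mathrm{gap}_{\hat\theta_t}(x_t)\le bw_t.\tag{3}$$
On $G_t$ we have $|y^\top(\theta^*-\hat\theta_t)|\le2C\|y\|_{V_t^{-1}}$. Hence (2) also gives
$$|y^\top(\theta^*-\hat\theta_t)|-\frac{2C}{b}\,\mathrm{gap}_{\hat\theta_t}(y)\le2Cw_t\qquad\text{for all }y\in\mathcal A_t .$$
Put $C'=6DC$, so that $C'/R=2C/b$. Maximizing over $y$ and averaging over $\mathcal A_t$ yields
$$E_{C'/R}(\hat\theta_t)\le2C\bar w_t .$$

The learner's own estimate is therefore a decoy of small exposure. Since $\hat\theta_t\in\Theta$ and $C'/E_{C'/R}(\hat\theta_t)\ge3D/\bar w_t$, Definition 2 implies that on $G_t$,
$$g(\hat\theta_t)\le\Phi(R,C')\Big(\frac1T+\frac{\bar w_t}{3D}\Big).\tag{4}$$

Finally, decompose
$$\mathrm{gap}_{\theta^*}(x_t)=\big[h_{\mathcal A_t}(\theta^*)-h_{\mathcal A_t}(\hat\theta_t)\big]+\mathrm{gap}_{\hat\theta_t}(x_t)+x_t^\top(\hat\theta_t-\theta^*).$$
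On $G_t$, its conditional expectation is at most $g(\hat\theta_t)+(b+2C)\bar w_t$, by (3). Rounds in which $G_t$ fails contribute at most $2$ in total expectation. Insert (4) and use $\mathbb E\sum_t\bar w_t\le D$. The regret is at most $\frac43\Phi(R,C')+(b+2C)D+2$, which proves (b). Applying (a) with $6DC$ in place of $C$ gives (1). ∎

**Remark 1.** Suppose the arm set is fixed and both it and $\Theta$ are symmetric about $0$. The decoy $-\theta^*$ costs at most $2h(\theta^*)$ per round, and $\mathrm{gap}_{\theta^*}+\mathrm{gap}_{-\theta^*}=2h(\theta^*)$. Hence $U(R,C)\ge\min\{C,2Th(\theta^*)\}-R-2$. As regret never exceeds $2Th(\theta^*)$, the right side of (1) can then be replaced by $O(U(R,24DC)+R)$.

Away from its boundary case, the criterion of Wang et al. (2022) now takes a quantitative form. For a fixed finite arm set and a target $\tilde x$, their program has value
$$\epsilon^*=\max\Big\{\min_{x\ne\tilde x}(\tilde x-x)^\top\theta:\ \theta\in\Theta,\ \tilde x^\top\theta=\tilde x^\top\theta^*\Big\}.$$

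**Corollary 1.** *If $\epsilon^*>0$, then $\Phi(R,C)\ge T\,\mathrm{gap}_{\theta^*}(\tilde x)$ for $C\ge2R/\epsilon^*$. If $\epsilon^*<0$, then under any attack of budget $C$, Algorithm 1 pulls $\tilde x$ only $O(R+DC)$ times in expectation. The constant depends on the environment.*

*Proof.* In the first case the maximizer has loss $\mathrm{gap}_{\theta^*}(\tilde x)$, and its exposure is zero for $\lambda\ge2/\epsilon^*$. In the second case, compactness gives $c>0$ with $\mathrm{gap}_\theta(\tilde x)+|\tilde x^\top(\theta-\theta^*)|\ge c$ on $\Theta$. On the event of Lemma 1, (3) shows that $x_t=\tilde x$ forces $(b+\beta+C)w_t\ge c$. Sum over $t$. ∎

No single learner can avoid the factor $d$ in the budget in (1). The proof is in Appendix A.

**Proposition 1.** *Let the arms be the standard basis of $\mathbb R^d$ with $d\ge2$, let $\Theta$ be the unit ball, and let $2R_0\le R\le T/12$. For every $R$-learner there is a $\theta^*$ on which budget $6R/(d-1)$ causes it regret at least $T/8$, although $U(R,R/100)\le2$.*

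## 4 Robustness from the Geometry of the Arms

We now ask which arm sets protect all parameters at once. Let $d\ge2$ and fix a compact arm set $\mathcal A=-\mathcal A$ that spans $\mathbb R^d$. Then $h$ is a norm, which we call the *reward norm*. Let $\Theta=\{h\le1\}$, the set of all parameters with mean rewards in $[-1,1]$. Assume $R_0\le R\le T$. By John's theorem we may choose coordinates with $\|x\|_2\le1$ and $\|\theta\|_2\le\sqrt d\le\sqrt T$, so Section 3 applies. Writing $u=\theta^*-\theta$, the exposure becomes
$$E_\lambda(\theta)=\max_\pm h(\lambda\theta\pm u)-\lambda h(\theta).\tag{5}$$

**Definition 3 (Breakdown budget).** Let
$$\tau(\varepsilon)=\max\{h(v):\ m,v\in\mathbb R^d,\ h(m\pm v)\le1,\ h(m)\ge1-\varepsilon\},\qquad C^*=\frac{R}{\tau(R/T)}.$$

Equivalently, $\tau(\varepsilon)=\max\{t/2:\delta(t)\le\varepsilon\}$, where $\delta$ is the modulus of convexity of $h$ (Clarkson, 1936). Nordlander (1960) proved that every norm in dimension at least two has $\delta(t)\le1-\sqrt{1-t^2/4}$, which is the Euclidean value. In our notation,
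$$1\ge\tau(\varepsilon)\ge\sqrt{2\varepsilon-\varepsilon^2}\ge\sqrt\varepsilon\qquad(0\le\varepsilon\le1).\tag{6}$$

**Theorem 2 (Characterization of breakdown).**

*(a) There are a $\theta^*\in\Theta$ and one attack of budget $12C^*$ under which every $R$-learner has regret at least $T/8-6\sqrt{RT}-1$.*

*(b) For every $\theta^*\in\Theta$ and every attack of budget $C$, Algorithm 1 has regret at most $R+34\,D\,T\,C/C^*$.*

*Proof.* Put $\varepsilon=R/T$. By (6), $C^*\le\sqrt{RT}\le T$.

(a) Let $m,v$ attain $\tau(\varepsilon)$. Set $\lambda=3/\tau(\varepsilon)$, $\theta=m/4$, $u=\lambda v/4$ and $\theta^*=\theta+u$. Then $h(\theta)\le1/4$ and $h(u)=3/4$, so $\theta^*\in\Theta$ and $g(\theta)\ge1/4$. Since $\lambda\theta\pm u=\frac\lambda4(m\pm v)$, (5) gives $E_\lambda(\theta)\le\lambda\varepsilon/4$. For $C=\lambda R=3C^*$ we thus have $C/E_\lambda(\theta)\ge T$. The proof of Theorem 1(a), applied to this decoy, gives the claim.

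(b) We first show that $\tau(\kappa s)\ge\kappa\tau(s)$ for $0<\kappa\le1$. Given $m,v$ feasible for $s$, write $m=h(m)m_0$ with $h(m_0)=1$. The pair $\big((1-\kappa)m_0+\kappa m,\ \kappa v\big)$ is then feasible for $\kappa s$. Together with monotonicity, this gives $\tau(s)\le\tau(\varepsilon)(1+s/\varepsilon)$ for all $s\ge0$.

Take a decoy with $g(\theta)>0$. Put $\lambda=C/R$, $E=E_\lambda(\theta)$ and $\mu=\max_\pm h(\lambda\theta\pm u)\le\lambda+2$. By (5), the pair $(\lambda\theta/\mu,\ u/\mu)$ is feasible for $E/\mu$. Therefore
$$g(\theta)\le h(u)\le\mu\,\tau(E/\mu)\le\tau(\varepsilon)\,(\lambda+2+E/\varepsilon).$$
Multiplying by $\min\{T,C/E\}$ gives $\Phi(R,C)\le2T(C+R)/C^*$ for all $C>0$.

If $6DC\le R$, Theorem 1(b) bounds the regret by $R$. Otherwise it gives $R+2DC+32DCT/C^*$. Since $C^*\le T$, the claim follows. ∎

So, for $R=o(T)$, the budget needed to cause linear regret against the best $R$-learner is $C^*$, up to a factor $O(d\log T)$.

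**Corollary 2.**

1. *Always $R\le C^*\le\sqrt{RT}$. The Euclidean ball maximizes $C^*$, and has $C^*\ge\sqrt{RT/2}$.*
2. *We have $C^*/R\to\infty$ as $R/T\to0$ if and only if $\mathrm{conv}\,\mathcal A$ has a unique supporting hyperplane at every boundary point.*
3. *With $k$ arms, $C^*\le kR/2$. The regular $k$-gon, for even $k\ge4$, has $C^*=\Theta(\min\{kR,\sqrt{RT}\})$.*
4. *The $\ell_q$ ball with $1<q\le2$ has $C^*=\Theta_q(R^{1/q}T^{1-1/q})$.*

*Proof.* Item 1 follows from (6), whose middle inequality is an equality for the ball.

For item 2, compactness gives $\tau(\varepsilon)\downarrow\tau(0)$, and $\tau(0)=0$ exactly when $h$ is strictly convex. A norm on $\mathbb R^d$ is strictly convex exactly when its dual ball, here $\mathrm{conv}\,\mathcal A$, is smooth.

For item 3, a central planar section of $\Theta$ is a polygon with at most $k$ edges and $h$-perimeter at least $4$. Its longest edge shows $\tau(0)\ge2/k$. For the regular $k$-gon inscribed in the unit circle, $\cos(\pi/k)\|\cdot\|_2\le h\le\|\cdot\|_2$. The parallelogram law then gives $\tau(\varepsilon)^2\le\tan^2(\pi/k)+2\varepsilon$.

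For item 4, $h$ is the $\ell_p$ norm with $p=q/(q-1)\ge2$. Its modulus is $\delta(t)=1-(1-(t/2)^p)^{1/p}$ (Clarkson, 1936; Hanner, 1956), so $\tau(\varepsilon)=\Theta_p(\varepsilon^{1/p})$. ∎

**The whole trade-off on the ball.** The index also gives the regret below the breakdown budget. Let $\mathcal A=\Theta$ be the Euclidean unit ball, and let $\lambda=C/R\ge1$ and $E=E_\lambda(\theta)$. Squaring (5) gives
$$2\lambda\|\theta\|E+E^2=2\lambda|\theta^\top u|+\|u\|^2\ \ge\ \|\theta^*\|^2-\|\theta\|^2 .$$
Thus $\|\theta^*\|\le\|\theta\|+\lambda E$, that is, $g(\theta)\le\lambda E$. Conversely, the decoy of length $\|\theta^*\|/2$ at angle $\pi/3$ to $\theta^*$ has $\theta^\top u=0$ and $E\le3g(\theta)/(2\lambda)$. For every $\theta^*$ we get
$$\min\Big\{\frac{T\|\theta^*\|}2,\ \frac{2C^2}{3R}\Big\}\le\Phi(R,C)\le\frac{C^2}{R}.$$
With Theorem 1, this settles the dependence on $R$ and $C$. A learner specific to the ball also settles the dependence on $d$; see Appendix B.

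**Theorem 3.** *There is an absolute constant $c$ such that the following holds on the Euclidean ball when $c\,d\sqrt T\log^{3/2}T\le R\le T$.*

*(a) Some $R$-learner has regret at most $R+c\,dC^2\log^3T/R$, for all $\theta^*$, all $C$ and all attacks of budget $C$.*

*(b) For every $R$-learner and every $C$, some $\theta^*$ and attack of budget $C$ cause regret at least $\frac1{20}\min\{T,(d-1)C^2/(4R)\}-5R-1$.*

At the smallest $R$, the bound in (a) is $\tilde O(d\sqrt T+C^2/\sqrt T)$. For example, an unknown budget of $T^{2/3}$ adds regret $\tilde O(T^{5/6})$, whereas the guarantee of He et al. (2022) at this clean regret is linear in $T$.

## 5 Attackability beyond Linear Rewards

Let $\Pi$ be a finite set of decisions. Each model $M$ in a class $\mathcal M$ assigns to $\pi\in\Pi$ a law $M(\pi)$ for the observation. The reward is a fixed $[0,1]$-valued function of the observation, with mean $f_M(\pi)$. The true model is $M^*\in\mathcal M$. The adversary sees the decision and the observation, and may replace the observation in at most $C$ rounds.

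Let $\rho_\pi(M,M')$ be the total variation distance between $M(\pi)$ and $M'(\pi)$, and let $\mathrm{gap}_M(\pi)=\max f_M-f_M(\pi)$. Define $U$ and $\Phi$ as before, with
$$g(M)=\max f_{M^*}-\max f_M,\qquad E_\lambda(M)=\max_\pi\{\rho_\pi(M^*,M)-\lambda\,\mathrm{gap}_M(\pi)\}.$$

We use two measures of complexity. Let $N$ be the size of a finite $1/T$-net $\mathcal M_0\subseteq\mathcal M$ for the distance $\max_\pi\rho_\pi$. Let $\mathfrak d\ge1$ be an *$\ell_1$ eluder coefficient*, meaning that for all $\bar M\in\mathcal M$ and all $\pi_1,\dots,\pi_T$,
$$\sum_{t\le T}\ \sup_{M\in\mathcal M}\frac{\rho_{\pi_t}(\bar M,M)}{1+\sum_{s<t}\rho_{\pi_s}(\bar M,M)}\le\mathfrak d.\tag{7}$$
Put $D'=24\mathfrak d\log_2T$ and $\beta'=2+\sqrt{T\ln(2TN^2)}$.

**Theorem 4.** *Theorem 1(a) holds in this setting. For $R\ge20D'\beta'$ there is one $R$-learner whose regret, for every $M^*$, every $C$ and every attack of budget $C$, is at most*
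$$R+16D'C+\tfrac65\Phi(R,40D'C)\ \le\ 3\,U(R,160D'C)+O(R+D'C).$$

Consider any class of episodic MDPs with $S$ states, $A$ actions, horizon $H$, a fixed initial state and per-step rewards in $\{0,1/H\}$. Decisions are deterministic policies and observations are trajectories. We may take $\mathfrak d=2SAH^2\log_2(1+T)$ and $\ln N=O(S^2AH\log(HT))$. Theorem 4 thus covers joint poisoning of recorded rewards and transitions, under any prior knowledge of the MDP. The proofs are in Appendix C.

## 6 Related Work

Reward poisoning of bandits was studied by Jun et al. (2018), Liu and Shroff (2019) and Garcelon et al. (2020). Wang et al. (2022) treated attackability as a property of the environment. Analogous criteria followed for combinatorial bandits (Balasubramanian et al., 2024) and linear MDPs (Aguilar Escamilla et al., 2026). Algorithm 2 is essentially the oracle attack of Wang et al. with the null space constraint dropped. Imitating a second environment is also the idea behind Theorem 4.12 of He et al. (2022). We borrow the word *decoy* from Slivkins et al. (2025), who use a zero-cost version of the notion to characterize the failure of greedy algorithms.

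On the defense side, a known budget permits regret $\tilde O(d\sqrt T+dC)$ (He et al., 2022), even with adversarial rewards (Di and Gu, 2026). Ye et al. (2023) extended uncertainty weighting to general function classes. Condition (7) is an $\ell_1$ form of their sensitivity sum, which goes back to Russo and Van Roy (2013). For unknown budgets, Bogunovic et al. (2021) obtained a $C^2$ term in general, and a linear term under a diversity assumption on the contexts.

Much more is possible when corruption is fixed before the arm is drawn (Lykouris et al., 2018; Liu et al., 2024), and Zhao and Tan (2026) study the role of geometry in that weaker model. Without an adversary, Banerjee et al. (2023) showed that low-regret learners on curved arm sets explore every direction, an effect related to Example 1.

## 7 Conclusion

The damage that poisoning can do to a linear bandit is described by one index of the environment. Up to a factor $O(d\log T)$ in the budget, a fixed reward shift attains it and an optimistic learner concedes no more. For symmetric arm sets, smoothness is exactly what raises the breakdown budget above the clean regret, and $\sqrt{RT}$ is the limit.

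Our guarantees do not cover clean regret below $R_0$, such as gap-dependent logarithmic rates, or arm sets that are not i.i.d. The attacks use knowledge of $\theta^*$, and the learner of Theorem 4 is not computationally efficient. It also remains open to find the sharp dependence on $d$ for each arm set, as Theorem 3 does for the ball.

## A Details on the Damage Index

### A.1 Proof of Lemma 1

**Sum of widths.** Since $V_t\succeq I$, we have $w_t\le1$ and hence $w_t\le\log_2(1+w_t)$. Also $\det V_{t+1}=(1+w_t)\det V_t$.

Let $\Lambda_t$ be the largest eigenvalue of $V_t$. From $w_t\ge\|x_t\|_2/\sqrt{\Lambda_t}$ we get $\Lambda_{t+1}\le\Lambda_t+\sqrt{\Lambda_t}$. So $\sqrt{\Lambda_{T+1}}\le1+T/2\le T$, and $\sum_tw_t\le\log_2\det V_{T+1}\le D$.

**Estimation error.** The estimate $\hat\theta_t$ is the $V_t$-projection onto $\Theta$ of the unconstrained minimizer
$$\theta^*+V_t^{-1}\Big(-\theta^*+\sum_{s<t}(\eta_s+\Delta r_s)\,x_s/w_s\Big).$$
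Projection does not increase the distance to $\theta^*$, and $\|x_s/w_s\|_{V_t^{-1}}\le1$ for $s\le t$. Hence
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt T+C+Z_t,\qquad Z_t=\Big\|\sum_{s<t}\eta_sx_s/w_s\Big\|_{V_t^{-1}}.$$
Because $V_{t+1}\succeq V_t$, we have $Z_{t+1}^2\le Z_t^2+2a_t\eta_t+\eta_t^2$. Here $|a_t|\le Z_t$, and $a_t$ is determined before $\eta_t$ is drawn.

Put $L=T\ln2T$, $z=4\sqrt L$ and $a_t'=a_t\mathbf 1\{Z_1,\dots,Z_t\le z\}$. The martingale $\sum_ta_t'\eta_t$ is $z\sqrt T$-sub-Gaussian, so it exceeds $z\sqrt{2L}$ with probability at most $1/(2T)$. By a union bound, $\max_t\eta_t^2>4\ln2T$ also has probability at most $1/(2T)$.

Outside these two events, a first $t$ with $Z_t>z$ would give
$$16L<Z_t^2\le2z\sqrt{2L}+4L=(8\sqrt2+4)L,$$
which is false. So $Z_t\le z$ for all $t$, and $\sqrt T+z\le\beta$. ∎

### A.2 Proof of Proposition 1

Let $\theta_0=e_1/3$ and $\theta_i=\theta_0+0.9e_i$ for $i\ge2$. These lie in $\Theta$. On $\theta_0$, the given learner pulls some arm $e_i$ with $i\ge2$ at most $3R/(d-1)$ times in expectation. With probability at least $1/2$ it pulls that arm at most $C=6R/(d-1)\le T/2$ times.

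Take $\theta^*=\theta_i$ and run Algorithm 2 with decoy $\theta_0$ and budget $C$. On the event above, the budget never runs out. At least $T/2$ rounds then have gap at least $1/2$, so the regret is at least $T/8$.

To bound $U$, consider a learner that first pulls $e_i$ for $n=\lceil R/5\rceil$ rounds. If the observed average is at least $0.8$, it commits to $e_i$. Otherwise it runs Algorithm 1 with parameter $R/2$. The assumptions imply $n\ge800\ln T$.

If $e_i$ is suboptimal for some $\theta\in\Theta$, its mean is below $1/\sqrt2$. The learner then commits with probability at most $1/T$. Its clean regret is therefore at most $2n+R/2+2\le R$ for every $\theta$.

On $\theta_i$, a budget of $R/100$ moves the average by at most $0.05$. The learner fails to commit with probability at most $e^{-n/800}\le1/T$, so its regret is at most $2$. ∎

## B Details on the Euclidean Ball

### B.1 Proof of Theorem 3(a)

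**The learner.** We use a one-point estimator in the style of Flaxman et al. (2005). Epoch $j=0,1,\dots$ has $n=2^j$ rounds, with the last epoch cut off at $T$. There are at most $J=\log_2(2T)$ epochs. Let $b=R/(800J)$, $W=1+2\sqrt{\ln2T}$ and $\theta_0=0$.

In epoch $j$, write $\theta_j=\|\theta_j\|v$ with $v$ a unit vector, and set $\varepsilon^2=\min\{1/2,\ b/(n\|\theta_j\|)\}$. In each round draw $\xi_t\in v^\perp$ with independent uniform $\pm1$ coordinates in an orthonormal basis of $v^\perp$. Define
$$x_t=\sqrt{1-\varepsilon^2}\,v+\frac{\varepsilon\,\xi_t}{\sqrt{d-1}},\qquad q_t=\frac{v}{\sqrt{1-\varepsilon^2}}+\frac{\sqrt{d-1}\,\xi_t}{\varepsilon}.$$
Pull $x_t$, and let $\bar r_t$ be $\tilde r_t$ clipped to $[-W,W]$. At the end of the epoch set $\theta_{j+1}=\frac1n\sum_t\bar r_tq_t$.

**Estimation error.** With probability at least $1-1/(2T)$, all $|r_t|\le W$. Then $\bar r_t=r_t+c_t$ with $|c_t|\le\min\{|\Delta r_t|,2W\}$.

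Condition on the start of an epoch. Since $\mathbb E\,q_tx_t^\top=I$, the vectors $r_tq_t-\theta^*$ are i.i.d. and centered. In the basis formed by $v$ and the chosen basis of $v^\perp$, their coordinates are $O(\sqrt d/\varepsilon)$-sub-Gaussian. As $d\le T$, their sum has norm $O(d\sqrt{T\log T}/\varepsilon)$ with probability at least $1-T^{-2}$.

Next, with probability at least $1-T^{-2}$, simultaneously for all $m$ and all $\zeta\in\{0,\pm1\}^n$ with $m$ nonzero entries,
$$\Big\|\sum_t\zeta_t\xi_t\Big\|=O\big(\sqrt{md}+m\sqrt{\log T}\big).$$
This is Hoeffding's inequality with a union bound over $m$, over at most $(2T)^m$ vectors $\zeta$, and over a $1/2$-net of at most $5^d$ directions.

The vector $(c_t/2W)_t$ is a convex combination of such $\zeta$ with $m\le\min\{n,\lceil C/2W\rceil\}$. However the adversary chooses it, we get
$$\Big\|\sum_tc_t\xi_t\Big\|=O\big((\sqrt{dT}+C)\sqrt{\log T}\big).$$
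The component of $\sum_tc_tq_t$ along $v$ has size at most $C/\varepsilon$. Thus, with probability $1-O(1/T)$, every completed epoch satisfies
$$\|\theta_{j+1}-\theta^*\|\le\frac{B}{\varepsilon n},\qquad B=c_0\big(d\sqrt T+\sqrt d\,C\big)\sqrt{\log T},\tag{8}$$
where $c_0\ge1$ is an absolute constant.

**Regret.** Put $a_j=2^j\|\theta_j-\theta^*\|$, $s_j=2^j\|\theta^*\|$ and $Q=b+B^2/b\ge2B$. Since $1/\varepsilon\le\sqrt2+\sqrt{(s_j+a_j)/b}$, (8) gives
$$a_{j+1}\le\sqrt2\,Q+2\sqrt{Qs_j}+2\sqrt{Qa_j}\le4Q+2\sqrt{Qs_j}+a_j/2 .$$
As $a_0\le1\le Q$, induction yields $a_j\le8Q+4\sqrt{Qs_j}$. This event is determined at the start of epoch $j$, and we condition on it.

If $s_j\le100Q$, the epoch has regret at most $2s_j\le200Q$. Otherwise $a_j\le5\sqrt{Qs_j}\le s_j/2$, so $\|\theta_j\|\ge\|\theta^*\|/2$. Using $\big\|v-\theta^*/\|\theta^*\|\big\|\le2a_j/s_j$, the expected regret of the epoch is at most
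$$n\big(\|\theta^*\|-v^\top\theta^*\big)+n\varepsilon^2\|\theta^*\|\le2a_j^2/s_j+2b\le52Q.$$

The total regret is therefore at most
$$200JQ+O(1)=R/4+O\big((d^2T+dC^2)\log^3T/R\big).$$
For $c$ large enough this proves (a), including the case $C=0$. ∎

### B.2 Proof of Theorem 3(b)

Use the decoy $\theta=e_1/2$. Every arm satisfies $\mathrm{gap}_\theta(y)=(1-y_1)/2\ge\frac14\sum_{i\ge2}y_i^2$. So in the clean run on $\theta$, some $i\ge2$ has $\mathbb E\sum_ty_{t,i}^2\le4R/(d-1)$.

Take $\theta^*=(e_1+e_i)/2$, for which $g(\theta)>1/5$. Let $n=\lfloor\min\{T,(d-1)C^2/(4R)\}\rfloor$. By Cauchy–Schwarz, $\mathbb EK_n\le\sqrt{nR/(d-1)}\le C/2$. Lemma 2 gives regret at least $n/10-\sqrt{nR}\ge n/20-5R$. ∎

## C Details on General Model Classes

### C.1 Proof of Theorem 4

**The attack.** Given a decoy $M$, the adversary resamples each observation through a maximal coupling of $M^*(\pi_t)$ and $M(\pi_t)$, until its budget would be exceeded. Without a budget limit, the learner sees exactly a clean run on $M$. The expected number of replacements in $n$ rounds is then
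$$\mathbb E\sum_{t\le n}\rho_{\pi_t}(M^*,M)\le nE_\lambda(M)+\lambda R.$$
Moreover, $\mathrm{gap}_{M^*}(\pi)\ge g(M)-\rho_\pi(M^*,M)$. The proofs of Lemma 2 and Theorem 1(a) now apply, with $K_n$ counting replacements.

**The learner.** We use a minimum distance estimator (Yatracos, 1985). For $M',M''\in\mathcal M_0$, let $S_s(M',M'')$ be an event whose probabilities under $M'(\pi_s)$ and $M''(\pi_s)$ have difference $\rho_{\pi_s}(M',M'')$. With $\tilde o_s$ the received observation, define
$$L_t(M)=\max_{0\le n<t}\ \max_{M',M''\in\mathcal M_0}\Big|\sum_{s\le n}\Big(\mathbf 1\{\tilde o_s\in S_s(M',M'')\}-M(\pi_s)\big(S_s(M',M'')\big)\Big)\Big|.$$
Write $\Gamma_t(M,M')=\sum_{s<t}\rho_{\pi_s}(M,M')$. Then $L_t$ is nondecreasing in $t$, and
$$\Gamma_t(M,M')\le L_t(M)+L_t(M')\qquad\text{for }M,M'\in\mathcal M_0.\tag{9}$$

Let $\hat M_t$ minimize $L_t$ over $\mathcal M_0$, with minimum value $\ell_t$. Set $b=R/(10D')\ge2\beta'$, $b_t=b+\ell_t$ and
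$$w_t(\pi)=\sup_{M\in\mathcal M}\frac{\rho_\pi(\hat M_t,M)}{b_t+\Gamma_t(\hat M_t,M)}.$$
The learner plays $\pi_t\in\arg\max_\pi[f_{\hat M_t}(\pi)+2b_tw_t(\pi)]$. Write $w_t=w_t(\pi_t)$.

**Sum of widths.** Group the rounds by the value of $\lfloor\log_2(b_t/b)\rfloor$. Since $\ell_t\le T$, there are at most $3\log_2T$ groups. Fix one, with last round $t'$, and let $\bar M=\hat M_{t'}$. For $t$ in the group, (9) gives $\Gamma_t(\hat M_t,\bar M)\le\ell_t+\ell_{t'}\le3b_t$.

Let $\sigma_t$ be the $t$-th term of (7) for $\bar M$. By the triangle inequality, for all $M$,
$$\rho_{\pi_t}(\hat M_t,M)\le\sigma_t\big(2+\Gamma_t(\bar M,\hat M_t)+\Gamma_t(\bar M,M)\big)\le8\sigma_t\big(b_t+\Gamma_t(\hat M_t,M)\big).$$
Hence $w_t\le8\sigma_t$ in the group, and $\sum_tw_t\le D'$ under any attack.

**Regret.** Let $M_0\in\mathcal M_0$ be within $1/T$ of $M^*$. Apply the maximal Azuma–Hoeffding inequality to the clean observations, with a union bound over $N^2$ pairs. Replacements change each sum by at most $C$, and passing from $M^*$ to $M_0$ changes it by at most $1$. So with probability at least $1-1/T$, we have $L_t(M_0)\le C+\beta'-1$ for all $t$. On this event,
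$$\ell_t\le C+\beta',\qquad\Gamma_t(\hat M_t,M^*)\le\ell_t+C+\beta'.$$

Suppose $C\le b/2$. Then $\Gamma_t(\hat M_t,M^*)\le b_t\le2b$, so $\rho_\pi(\hat M_t,M^*)\le2b_tw_t(\pi)$ for all $\pi$. Optimism bounds the regret by $8bD'+1\le R$.

Suppose $C>b/2$. Then $2b_t\le8C$ and $b_t+\Gamma_t(\hat M_t,M^*)\le8C$, so $\rho_\pi(\hat M_t,M^*)\le8Cw_t(\pi)$. As in (2), the selection rule gives
$$\mathrm{gap}_{\hat M_t}(\pi_t)\le8Cw_t,\qquad E_{4C/b}(\hat M_t)\le8Cw_t .$$
Put $C'=40D'C$, so that $C'/R=4C/b$. As in (4),
$$\mathrm{gap}_{M^*}(\pi_t)\le g(\hat M_t)+16Cw_t\le\Phi(R,C')\Big(\frac1T+\frac{w_t}{5D'}\Big)+16Cw_t .$$
Sum over $t$ and add $1$ for the failure event. This gives the first bound of the theorem, and the attack gives the second. ∎

### C.2 Episodic MDPs

Index step–state–action triples by $z$. Let $\epsilon_z\le1$ be the total variation distance between the laws of the reward and next state at $z$ under $\bar M$ and $M$. Let $p^\pi_z$ be the probability that $\pi$ visits $z$ under $\bar M$.

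Coupling the trajectories step by step gives $\rho_\pi(\bar M,M)\le\sum_zp_z^\pi\epsilon_z$. In the other direction, the average distance between two conditional laws is at most twice the distance between the joint laws. Applying this at each step gives $\sum_zp_z^\pi\epsilon_z\le2H\rho_\pi(\bar M,M)$.

With $n_{t,z}=\sum_{s<t}p_z^{\pi_s}$, the ratio in the $t$-th term of (7) is therefore at most
$$\sum_z\frac{p_z^{\pi_t}\epsilon_z}{1+n_{t,z}\epsilon_z/(2H)}\le2H\sum_z\frac{p_z^{\pi_t}}{1+n_{t,z}}\le2H\sum_z\log_2\frac{1+n_{t+1,z}}{1+n_{t,z}}.$$
The sum over $t$ telescopes to at most $2SAH^2\log_2(1+T)$. The bound on $\ln N$ follows by covering each of the $SAH$ conditional laws, which have $2S$ outcomes, to accuracy $1/(2HT)$, and keeping one member of $\mathcal M$ from each nonempty cell. ∎
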